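# Bayesian estimation of many ordered Huff curves: exact worst-case rates and a consistency threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Bernstein–Dirichlet posterior of Guha, Roy and Roy (2013) for $K$ regression curves that are ordered distribution functions on $[0,1]$, with polynomial degree $m$ and at most $N$ observations per curve. They proved consistency for fixed $K$ when $m\to\infty$ and $N/m\to\infty$. We remove the last condition and let $K$ grow. For regular weighted designs, and errors satisfying a second moment maximal inequality along each curve, the worst-case posterior squared $L_2$ risk per curve over ordered $\beta$-Hölder curves, $0\le\beta\le1$, has the exact order
$$\min\{1,(\log(KN)/N)^{2/3}\}+m^{-(1+\beta)/2},$$
with constants free of $K$, $m$ and $N$. Under the same conditions, as $N\to\infty$, the posterior and its mean are each uniformly consistent over all ordered continuous curves if and only if $m\to\infty$ and $\log K=o(N)$. A known prior with shared weights is shown to need no restriction on $K$.

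**AMS subject classifications:** Primary 62G08, 62G20; secondary 62F15.

**Keywords and phrases:** Stochastic ordering, Dirichlet process, Bernstein polynomial, posterior contraction, monotone regression.

## 1. Introduction

We determine the worst-case rate of convergence of a Bayesian method for fitting non-intersecting monotone curves. The method was introduced by Guha, Roy and Roy [10] for Huff curves. It represents each of $K$ curves by a Bernstein polynomial of degree $m$, gives the coefficient increments of each curve an independent Dirichlet prior, and conditions on the coefficients being ordered. Theorem 1 of [10] gives consistency, without a rate, for fixed $K$ and $m\to\infty$ with $m=o(N)$, where $N$ is the sample size per curve.

Other priors for stochastically ordered distributions are developed in [7, 11, 13, 5], and rates for Bernstein priors in density estimation go back to [8]. For a single monotone curve, upper bounds of order $(\log N/N)^{1/3}$ are well known. They hold for the Dirichlet process in binary regression [9] and for projection posteriors in the empirical $L_2$ norm [3]. The latter also attain $N^{-1/3}$ in $L_1$. Kim and Mak [14] recently obtained $(\log N/N)^{1/3}$ for a spike-and-slab basis prior, with Gaussian errors and at most polynomially many knots. We do not claim this exponent as new. An ordered family can also be viewed as a bivariate monotone function, for which least squares [4] and projection posteriors [17] have been analyzed. None of these rate results covers independent Dirichlet priors conditioned on an ordering, and we know of no earlier rate for the posterior of [10].

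The difficulty is that the probability of the conditioning event tends to zero as $m$ or $K$ grows. We bound the conditional prior mass of small balls from both sides, uniformly in $m$ and with the correct dependence on $K$. This removes the condition $m=o(N)$ (Theorem 1). Under regularity conditions on the design and the errors, it gives matching bounds on the worst-case posterior risk in all three parameters (Theorem 2). It also shows that $\log K=o(N)$ is the exact restriction needed for uniform consistency, for the posterior mean as well (Theorem 3). The restriction comes from the prior, since it disappears for a prior of the type used in [11, 5] (Theorem 4).

## 2. Huff curves

A Huff curve [12] records a quantile of the fraction of a storm's rain that has fallen by a given fraction of its duration. Each curve rises from zero to one, and curves for different quantile levels are ordered. Nine deciles are used in [10], and a finer grid of levels corresponds to a larger $K$. All the empirical quantiles come from the same storms, so errors on different curves may be strongly dependent. Our rate results restrict the dependence along each curve but allow any dependence between curves.

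## 3. Bayesian estimation

### 3.1. Model

Let $\mathcal F_K$ be the set of tuples $\mathbf F=(F_1,\dots,F_K)$ of continuous distribution functions (cdfs) with $F_k(0)=0$, $F_k(1)=1$ and $F_1\le\dots\le F_K$. They are extended by $0$ and $1$ outside $[0,1]$. For $0\le\beta\le1$ and $L\ge2$, let $\mathcal F_K(\beta,L)$ be the subset on which $|F_k(x)-F_k(y)|\le L|x-y|^\beta$ for all $k$ and $x\neq y$. Thus $\mathcal F_K(0,L)=\mathcal F_K$.

For a true value $\mathbf F^*\in\mathcal F_K$ we observe
$$y_{ik}=F_k^*(x_{ik})+\epsilon_{ik},\qquad i=1,\dots,n_k,\quad k=1,\dots,K,\tag{3.1}$$
where $E\epsilon_{ik}=0$ and $0\le x_{1k}\le\dots\le x_{n_kk}\le1$. The design is fixed, and random designs are handled by conditioning. Put $N=\max_kn_k$. Throughout, $K\ge1$, $m\ge4$ and $N\ge2$.

The working likelihood is proportional to
$$\exp\Big\{-\tfrac12\sum_{k,i}w_{ik}\big(y_{ik}-F_k(x_{ik})\big)^2\Big\},\qquad w_{ik}=\sigma_{ik}^{-2}.$$
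The errors need not be normal, and the chosen values $\sigma_{ik}^2>0$ need not be their variances. With $\mu_k=N^{-1}\sum_iw_{ik}\delta_{x_{ik}}$, define
$$\|\mathbf F-\mathbf F'\|_N^2=\frac1K\sum_k\int(F_k-F'_k)^2d\mu_k,\qquad d^2(\mathbf F,\mathbf F')=\frac1K\sum_k\int_0^1(F_k-F_k')^2dx.$$

### 3.2. Prior specification

The prior is that of [10]. Let $G_k$ be a cdf with jumps at the knots $i/m$, $1\le i\le m$, and put
$$F_k(x)=B_mG_k(x)=\sum_{i=1}^m\binom mi x^i(1-x)^{m-i}G_k(i/m).$$
Let $Q$ be the law under which the $K$ jump vectors are independent Dirichlet$(1/m,\dots,1/m)$. Define
$$R=\{G_1(i/m)<\dots<G_K(i/m)\text{ for }1\le i<m\},\qquad \Pi=Q(\,\cdot\mid R).$$
We write $\Pi_Y$ for the posterior and $\hat{\mathbf F}$ for its mean.

It is left open in [10] whether $Q(R)$ has a positive limit as $m\to\infty$. For $K\ge2$ it does not, by the classical cyclic shift argument [16]. The differences between the jumps of $G_2$ and $G_1$ are exchangeable and sum to zero. Almost surely exactly one cyclic shift has all its proper partial sums positive, namely the one starting at the minimum of the partial sums. Hence $Q(R)=1/m$ for $K=2$, and taking disjoint pairs gives $Q(R)\le m^{-\lfloor K/2\rfloor}$ in general.

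A bound that is uniform in $m$ must therefore cancel this normalizing constant. Computing it appears hard: even the related problem of three ordered running maxima leads to an exponent defined by a transcendental equation [1]. Lemmas 1 and 2 in the appendix carry out the cancellation without evaluating $Q(R)$.

### 3.3. Posterior consistency

Here $N\to\infty$, and $K$, $m$, the design and the true curves may all vary with $N$. Let $b\ge1$ be a constant. We use the following assumptions.

- B1: $\mu_k([0,1])\le b$ for all $k$ and $N$.
- B2: The true curves have a common modulus of continuity $\omega$, not depending on $k$ or $N$.
- B3: $(KN)^{-1}\sum_k\max_j\big|\sum_{i\ge j}w_{ik}\epsilon_{ik}\big|\to0$ almost surely.

**Theorem 1.** *Assume B1–B3. If $m\to\infty$ and $\log K=o(N)$, then $\int\|\mathbf F-\mathbf F^*\|_N^2\,d\Pi_Y\to0$ almost surely. No upper bound on $m$ is needed.*

**Remark 1.** In [10], $K$ and the curves are fixed, $n_k\ge k_0N$, the errors are independent, and $\sigma_{ik}=\sigma_k(x_{ik})$ with $\sigma_k$ positive and continuous on $(0,1)$. The proof there also uses bounded errors, and the convergence of $n_k^{-1}\sum_iw_{ik}\delta_{x_{ik}}$ to the finite measure $\sigma_k^{-2}dH_k$, where $H_k$ is the absolutely continuous limiting design. In this setting B1–B3 hold, and Theorem 1 gives the conclusion of [10, Theorem 1], in the metric used there, without $N/m\to\infty$. The details are in the appendix.

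### 3.4. Rate of convergence

Put
$$r=\min\Big\{1,\Big(\frac{\log(KN)}N\Big)^{1/3}\Big\},\qquad \rho=\Big(\frac{\log N}N\Big)^{1/3}\le r .$$
The next results are nonasymptotic and use two different assumptions.

- B4: $|I|/b\le\mu_k(I)\le b|I|$ for every $k$ and every interval $I\subset[0,1]$ of length $|I|\ge\rho^2$.
- B5: $E\max_{p\le j\le q}\big(\sum_{i=p}^jw_{ik}\epsilon_{ik}\big)^2\le b\sum_{i=p}^qw_{ik}$ for all $k$ and $1\le p\le q\le n_k$.

Assumption B4 holds for large $N$ if the designs are equispaced, $n_k\ge k_0N$, and the working variances are bounded away from zero and infinity. By Doob's inequality, B5 holds if the errors along each curve are independent, or martingale differences, with $E\epsilon_{ik}^2\le b\sigma_{ik}^2/4$. In the suprema below, the design, the weights and the law of the errors are held fixed.

**Theorem 2.** *Assume B4 and B5.*

*(a) There are $c,C>0$, depending only on $b$ and $L$, such that for all $K,m,N$ and $0\le\beta\le1$,*
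$$c\big(r^2+m^{-(1+\beta)/2}\big)\le\sup_{\mathbf F^*\in\mathcal F_K(\beta,L)}E\int d^2(\mathbf F,\mathbf F^*)\,d\Pi_Y\le C\big(r^2+m^{-(1+\beta)/2}\big).$$

*(b) Let $\mathbf F^*\in\mathcal F_K(1,L)$ satisfy, for some $\kappa>0$,*
$$F_k^*(y)-F_k^*(x)\ge\kappa(y-x)\quad\text{for all }k\text{ and }\tfrac14\le x<y\le\tfrac34.\tag{3.2}$$
*Then, with $C_1$ depending only on $b$, $L$ and $\kappa$,*
$$E\,\Pi_Y\{d(\mathbf F,\mathbf F^*)\le t\}\le C_1t/r\qquad\text{for all }t\ge m^{-1/2}.$$

By part (b), when $m$ is at least a large multiple of $r^{-2}$, the rate $r$ is exact at every Lipschitz family satisfying (3.2), however smooth it is.

A spread-out posterior can still have an accurate mean, so the estimator $\hat{\mathbf F}$ needs its own lower bound.

**Theorem 3.** *Assume B4 and B5. There are $c,C>0$, depending only on $b$, such that for all $K,m,N$,*
$$c(r^2+m^{-1/2})-C\rho^2\le\sup_{\mathbf F^*\in\mathcal F_K}E\,d^2(\hat{\mathbf F},\mathbf F^*)\le C(r^2+m^{-1/2}).$$

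Since $\rho\to0$, the two theorems give the threshold.

**Corollary 1.** *Assume B4 and B5 with $b$ fixed, and let $N\to\infty$. The posterior risk, and likewise the risk of $\hat{\mathbf F}$, tends to zero uniformly over $\mathcal F_K$ if and only if $m\to\infty$ and $\log K=o(N)$.*

**Remark 2.** The failure is not caused by ties or rough curves. The strictly ordered quadratics $F_k^*(x)=x+(k/K)x(1-x)$ satisfy the conditions of Theorem 2(b) with $L=2$ and $\kappa=1/2$. The posterior is therefore inconsistent at this family if $m\to\infty$ and $\log K\ne o(N)$. Heuristically, following a rising curve to accuracy $t$ takes about $1/t$ jumps. At each jump $K$ free heights must fall in the right order, at a cost of about $1/K!$. Lemmas 2 and 3 make this precise.

## 4. Selection of the degree and of the prior

By Theorem 2(a), every degree $m\ge r^{-4/(1+\beta)}$ gives the best worst-case order available under $\Pi$. In particular, any $m\ge N^{4/3}$ does so for all $\beta\in[0,1]$ at once. For fixed $K$ and $\beta<1/3$, the condition $m=o(N)$ excludes all the optimal degrees.

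To remove the dependence on $K$ we change the prior, using the construction of Hoff [11] and Dunson and Peddada [5]. Let $P$ be a Dirichlet process whose parameter is the uniform probability on
$$\Delta=\{1\ge t_1\ge\dots\ge t_K\ge0\}.$$
Put $G_k(i/m)=P\{t:t_k\le i/m\}$ and $F_k=B_mG_k$. The resulting prior $\Pi'$ gives probability one to $R$, so its curves obey the same constraints.

**Theorem 4.** *Replace $\Pi$ by $\Pi'$. Under B1–B3 the conclusion of Theorem 1 holds whenever $m\to\infty$, with no restriction on $K$. Under B4 and B5 the upper bounds of Theorems 2(a) and 3 hold with $\rho$ in place of $r$.*

## 5. Discussion

For a fixed number of curves, as with nine deciles, the gain over [10] is an exact worst-case rate and the freedom to take the degree arbitrarily large. For very many curves, conditioning independent priors on the ordering has a cost that shared weights avoid.

Assumption B5 allows all curves to have identical errors. The classical minimax order $N^{-2/3}$ for one monotone curve therefore cannot be improved under B4 and B5 alone, and Theorem 4 reaches it up to a logarithm for every $K$ when $m\ge N^{4/3}$. With independent errors across curves, other procedures can gain by pooling [4]. Theorem 2 shows that the posterior under $\Pi$ makes no such gain in the worst case.

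We leave two questions open. Theorem 3 does not determine the order of the risk of $\hat{\mathbf F}$ when $r^2+m^{-1/2}=O(\rho^2)$. We also do not decide whether $\Pi$ has a weak limit as $m\to\infty$.

## 6. Appendix

### 6.1. Proofs

We begin with five lemmas. Constants $c,C$ may change from line to line and never depend on $K$, $m$ or $N$. We use two standard properties of a Dirichlet process $P\sim DP(\nu)$; see [6].

- Given a sample $T_1,\dots,T_s$ from $P$, its law is $DP(\nu+\sum_j\delta_{T_j})$.
- The masses of the cells of a finite partition are Dirichlet. They are independent of the normalized restrictions of $P$ to the cells, which are independent Dirichlet processes with the restricted parameters.

Put $a=\lfloor m/4\rfloor$, $\alpha=a/m\in[1/7,1/4]$ and $\gamma=1-2\alpha\ge1/2$. Let $R_0\supset R$ be the event that the strict ordering holds at the knots $i/m$ and $1-i/m$, $1\le i\le a$. With $U_k=G_k(\alpha)$ and $V_k=1-G_k(1-\alpha)$, write
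$$G_k(i/m)=U_kX_k(i),\qquad 1-G_k(1-i/m)=V_kX_k'(i),\qquad 1\le i\le a.$$
Under $Q$, the vector $(U_k,V_k,1-U_k-V_k)$ is Dirichlet$(\alpha,\alpha,\gamma)$, and this vector, $X_k$ and $X'_k$ are independent. For $u,v\in(0,\infty)^K$ define
$$\varphi(u)=Q\{u_1X_1(i)<\dots<u_KX_K(i),\ 1\le i\le a\},$$
$$\psi(v)=Q\{v_1X'_1(i)>\dots>v_KX'_K(i),\ 1\le i\le a\}.$$
Both functions are homogeneous of degree zero, and $Q(R_0)=E\varphi(U)\psi(V)$. Let
$$\Theta=\int_{(0,1)^{2K}}\varphi(u)\psi(v)\prod_k(u_kv_k)^{\alpha-1}\,du\,dv .$$

**Lemma 1.** $Q(R_0)\le(100K^2)^K\,\Theta$.

*Proof.* Let $\zeta_k,\zeta'_k$ be uniform on $(0,1)$, independent of each other and of $(U,V)$. With probability $(K!)^{-2}$, $\zeta_k$ increases in $k$ and $\zeta'_k$ decreases in $k$. On that event $\varphi(\zeta U)\ge\varphi(U)$ and $\psi(\zeta'V)\ge\psi(V)$, where products are coordinatewise. Hence
$$Q(R_0)\le(K!)^2E\varphi(\zeta U)\psi(\zeta'V).$$
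The pairs $(\zeta_kU_k,\zeta_k'V_k)$ are independent. Since $\Gamma\ge1$ on $(0,1]$, each has density at $(u,v)$ at most
$$\iint_{x>u,\ y>v,\ x+y<1}(xy)^{\alpha-2}(1-x-y)^{-1/2}\,dy\,dx .$$
For $x\le1/2$, splitting at $y=1/4$ bounds the integral in $y$ of $y^{\alpha-2}(1-x-y)^{-1/2}$ by $\frac83v^{\alpha-1}+32\le35v^{\alpha-1}$. Also $\int_u^\infty x^{\alpha-2}dx\le\frac43u^{\alpha-1}$. The region $y\le1/2$ is symmetric, and the two regions cover the domain. So the density is at most $100(uv)^{\alpha-1}$, which proves the lemma. □

For an integer $s\ge3$, put $\delta=s^{-2}$ and
$$A_s=\{F_k^*(x-\delta)-2/s\le G_k(x)\le F_k^*(x+\delta)+2/s\ \text{ for all }k\text{ and }x=0,\tfrac1m,\dots,1\}.$$
Let $q_{k1}=0$, $q_{ks}=1$ and $q_{kj}=\min\{x:F_k^*(x)\ge j/s\}$ for $1<j<s$. These numbers are nondecreasing in $j$ and nonincreasing in $k$. For every real $y$,
$$\big|s^{-1}\#\{j:q_{kj}\le y\}-F_k^*(y)\big|\le1/s.$$
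Hence $A_s$ holds as soon as there are points $T_{kj}$ with
$$|T_{kj}-q_{kj}|\le\delta,\qquad\big|G_k(x)-s^{-1}\#\{j\le s:T_{kj}\le x\}\big|\le1/s\tag{6.1}$$
for all $k$, all $j\le s$ and all interior knots $x$.

**Lemma 2.** *For all $\mathbf F^*\in\mathcal F_K$ and $s\ge3$, we have $Q(R\cap A_s)\ge(Ks)^{-9Ks}Q(R_0)$. In particular,*
$$\Pi(A_s)\ge(Ks)^{-9Ks},\qquad Q(R)\ge(3K)^{-27K}Q(R_0).$$

*Proof.* Realize $Q$ by setting $G_k(x)=P_k((0,x])$ at the knots, where the $P_k$ are independent Dirichlet processes with Lebesgue parameter on $(0,1]$. Draw a sample $T_{k1},\dots,T_{ks}$ from each $P_k$. Put $\ell=\delta/(Ks)$ and
$$I_{kj}=(1-\delta)q_{kj}+\big((jK-k)\ell,\ (jK-k+1)\ell\big].$$
Each $I_{kj}$ lies in $(0,1]$ and within distance $\delta$ of $q_{kj}$. It lies to the left of $I_{k,j+1}$ and to the right of $I_{k+1,j}$. By the Dirichlet moment formula, the event that $T_{kj}\in I_{kj}$ for all $k,j$ has probability $(\ell^s/s!)^K$. Condition on values of the $T_{kj}$ in this event.

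Let $h_{kj}=P_k\{T_{k1},\dots,T_{kj}\}$ and $h_{k0}=0$. Let $u_k,z_k,v_k$ be the masses of $(0,\alpha]$, $(\alpha,1-\alpha]$ and $(1-\alpha,1]$ with the $s$ sampled points removed. The conditional density of $(u_k,z_k,v_k,h_{k1},\dots,h_{k,s-1})$ is
$$\frac{s!\,(u_kv_k)^{\alpha-1}z_k^{\gamma-1}}{\Gamma(\alpha)^2\Gamma(\gamma)}\quad\text{on }\ 0<h_{k1}<\dots<h_{k,s-1}<1-u_k-z_k-v_k .$$
The normalized restrictions to the two outer cells provide independent copies of $X_k$ and $X'_k$, for which we keep the same symbols. With $\eta=1/(4Ks)$, require that

1. $u_k,z_k,v_k<\eta$ for all $k$;
2. $j/s+(4k-4)\eta<h_{kj}<j/s+(4k-3)\eta$ for all $k$ and $1\le j<s$;
3. $u_kX_k(i)$ is strictly increasing in $k$ and $v_kX_k'(i)$ is strictly decreasing in $k$, for $1\le i\le a$.

The box defined by 1 and 2 lies in the support of the density. By homogeneity, and because $2\alpha+\gamma=1$, the three requirements have conditional probability
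$$\Big(\frac{s!\,\eta^s}{\Gamma(\alpha)^2\Gamma(1+\gamma)}\Big)^K\Theta\ \ge\ (s!\,\eta^s/49)^K\,\Theta .$$

We check that they imply $R\cap A_s$. Fix an interior knot $x$ and put $j_k=\#\{j:T_{kj}\le x\}$, so that $j_k\le j_{k+1}$. We have $0\le G_k(x)-h_{kj_k}<3\eta$ and $h_{ks}>1-3\eta$. With requirement 2 this gives (6.1), and hence $A_s$. The inequality $G_k(x)<G_{k+1}(x)$ holds in each of the four possible cases.

- If $1\le j_k<s$, then $G_{k+1}(x)\ge h_{k+1,j_k}>h_{kj_k}+3\eta>G_k(x)$.
- If $j_k=0<j_{k+1}$, then $G_k(x)<3\eta<1/s<G_{k+1}(x)$.
- If $j_k=j_{k+1}=0$, then $x=i/m<\delta<\alpha$. Here $G_l(x)=u_lX_l(i)$ for $l=k,k+1$, and requirement 3 applies.
- If $j_k=s$, then $x=1-i/m>1-\alpha$. Here $1-G_l(x)=v_lX'_l(i)$ for $l=k,k+1$, and requirement 3 applies.

Thus, by Lemma 1,
$$Q(R\cap A_s)\ge\{(\ell\eta)^s/49\}^K\Theta\ge\{4900K^2(4K^2s^4)^s\}^{-K}Q(R_0).$$
Since $4K^2s^4\le(Ks)^6$ and $4900K^2\le(Ks)^{3s}$, the first claim follows. The other two follow from $R\subset R_0$ and from the choice $s=3$. □

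**Lemma 3.** *Let $\mathbf F^*\in\mathcal F_K$ satisfy (3.2). There are $c,t_0\in(0,1)$, depending only on $\kappa$, such that*
$$\Pi\{d(\mathbf F,\mathbf F^*)\le t\}\le\exp\{-cKt^{-1}\log(K/t)\}\qquad\text{for }m^{-1/2}\le t\le t_0 .$$

*Proof.* The cdf $B_mG$ arises from $G$ by replacing the atom at $i/m$ with a Beta$(i,m-i+1)$ law. This law has mean within $1/(m+1)$ of $i/m$ and variance at most $1/(4m)$. Hence $\|B_mG-G\|_1\le m^{-1/2}$, and $d(\mathbf F,\mathbf F^*)\le t$ implies
$$\sum_k\|G_k-F_k^*\|_1\le2Kt.\tag{6.2}$$

Note that $\kappa\le2$. Put $M=4096/\kappa$, choose a multiple $h$ of $1/m$ in $[Mt,2Mt]$, and let $n=\lceil1/(8h)\rceil$. Let $z_0$ be the first knot not below $1/3$, and put $z_j=z_0+jh$ for $0\le j\le2n$. For small $t_0$, the disjoint cells $[z_j-h/4,z_j+h/4]$ lie in $[1/4,3/4]$. Define
$$J_{kj}=\big[F_k^*(z_j-h/4)-\kappa h/8,\ F_k^*(z_j+h/4)+\kappa h/8\big].$$
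By (3.2), $J_{kj}$ and $J_{k,j+1}$ are at distance at least $\kappa h/4$.

If $G_k(z_j)\notin J_{kj}$, monotonicity shows that the integral of $|G_k-F_k^*|$ over the $j$th cell is at least $\kappa h^2/32$. Under (6.2) this happens for at most $64Kt/(\kappa h^2)\le Kn/8$ pairs $(k,j)$. Next, $|J_{kj}|>33h$ forces $F_k^*$ to rise by more than $32h$ on the cell. This happens for at most $K/(32h)\le Kn/4$ pairs.

For odd $j$, call $(k,j)$ *good* if $|J_{kj}|\le33h$ and $G_k(z_i)\in J_{ki}$ for $i=j-1,j,j+1$. Each failure of $G_k(z_i)\in J_{ki}$ affects at most two odd indices. So under (6.2), at least $Kn/2$ of the $Kn$ pairs are good.

Under $Q$, condition on all the $G_k(z_j)$ with $j$ even, and on the values at all knots outside $(z_0,z_{2n})$. This determines whether $R_0$ occurs. The $G_k(z_j)$ with $j$ odd are then independent Beta$(h,h)$ variables, rescaled to $[G_k(z_{j-1}),G_k(z_{j+1})]$. The beta function satisfies $B(h,h)\ge1/h$, so the density at a point at distances $p$ and $q$ from the two ends is at most $h(1/p+1/q)$. Where $(k,j)$ is good, this is at most $8/\kappa$.

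Fix an odd $j$ and a set of $l$ curves. The conditional probability that they are all good at $j$ and correctly ordered at $z_j$ is at most
$$(8/\kappa)^l\min\{(33h)^l,1/l!\}\le e^{K/2}(Ch/K)^{l/2}.$$
Here we bounded the minimum by the geometric mean and used $K^l/l!\le e^K$. Take $t_0$ small enough that $Ch\le1$. Multiplying over odd $j$, and summing over the at most $2^{Kn}$ possible sets of good pairs, gives
$$Q\big(R\cap\{d(\mathbf F,\mathbf F^*)\le t\}\big)\le Q(R_0)\,(16e^2Ch/K)^{Kn/4}\le Q(R_0)\,(t/K)^{Kn/8}$$
for small $t_0$. Divide by $Q(R)\ge(3K)^{-27K}Q(R_0)$, use $n\ge1/(16Mt)$, and decrease $t_0$ once more. □

Write $\xi_{ik}=w_{ik}\epsilon_{ik}$ and $Z=Z(\mathbf F^*)=\sum_kZ_k$, where
$$Z_k=\sup_F\Big\{\Big|\sum_i\xi_{ik}(F-F_k^*)(x_{ik})\Big|-\frac14\sum_iw_{ik}(F-F_k^*)^2(x_{ik})\Big\}$$
and $F$ ranges over the nondecreasing maps from $[0,1]$ to $[0,1]$. The next lemma adapts the blocking and maximal inequality argument used for isotonic least squares; see [18].

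**Lemma 4.** *Under B4 and B5, $EZ\le CKN\rho^2$, uniformly in $\mathbf F^*\in\mathcal F_K$.*

*Proof.* Fix $k$ and drop it from the notation. Let $s=\lceil1/\rho\rceil$. Split the indices into at most $s$ consecutive blocks, on each of which $F^*(x_i)$ lies in one interval $[(j-1)/s,j/s]$. Relabel one block as $1,\dots,n$. Put $S_i=\sum_{l=i}^n\xi_l$, $W_i=\sum_{l=i}^nw_l$ and $W_{n+1}=0$. By B5,
$$E\max_{l\ge i}S_l^2\le4bW_i.$$

On this block $(F-F^*)(x_i)=\theta_i-g_i$, where $\theta$ and $g$ are nondecreasing, $|\theta_i|\le1$ and $0\le g_i\le1/s$. Use $(\theta-g)^2\ge\theta^2/2-g^2$, and sum $\sum\xi_ig_i$ by parts. The block contributes at most
$$\sup_\theta\Big\{\Big|\sum\xi_i\theta_i\Big|-\frac18\sum w_i\theta_i^2\Big\}+\frac{\max_i|S_i|}s+\frac{W_1}{4s^2}.$$
The last two terms have expectation at most $b+2W_1/s^2$.

Split $\theta$ into its positive and negative parts. The negative part is handled by reversing the indices, so suppose $\theta\ge0$. Put $a_i=\max_{l\le i}|S_l|/W_l$, so that $|S_l|\le\sum_{i\ge l}w_ia_i$. With $\theta_0=0$,
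$$\Big|\sum\xi_i\theta_i\Big|\le\sum_l(\theta_l-\theta_{l-1})|S_l|\le\sum_iw_ia_i\theta_i .$$
The supremum is therefore at most $\sum_iw_i\min(a_i,2a_i^2)$. Grouping the indices $l\le i$ according to $2^pW_i\le W_l<2^{p+1}W_i$ gives
$$Ea_i^2\le\sum_{p\ge0}\frac{4b\,2^{p+1}W_i}{4^pW_i^2}=\frac{16b}{W_i}.$$
Since $w_i=W_i-W_{i+1}$ and $W_1\le bN$, comparison with integrals gives
$$\sum_{W_i\le1}w_iW_i^{-1/2}\le2,\qquad\sum_{W_i>1}w_i/W_i\le1+\log(bN).$$
So the supremum has expectation at most $C\log N$. Summing over blocks, $EZ_k\le C(s\log N+N/s^2)\le CN\rho^2$. □

**Lemma 5.** *There is an absolute $c>0$ such that, for all $m$ and $0\le\beta\le1$, some $F^*\in\mathcal F_1(\beta,2)$ satisfies $\|F^*-B_mG\|_2^2\ge cm^{-(1+\beta)/2}$ for every cdf $G$ on the knots.*

*Proof.* The derivative $(B_mG)'$ is a mixture of the densities $m\binom{m-1}{i-1}x^{i-1}(1-x)^{m-i}$. They are unimodal, and bounded by $C\sqrt m$ on $[1/4,3/4]$. Hence $\int_{1/4}^{3/4}|(B_mG)''|\le C_2\sqrt m$ for an absolute $C_2\ge1$.

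Put $h=1/(36C_2\sqrt m)$, $n=\lceil h^{-\beta}/8\rceil\le1/(4h)$ and $y_j=1/4+(2j-1)/(4n)$. Define
$$S(x)=\frac1n\sum_{j=1}^n\min\{1,(x-y_j)_+/h\},\qquad F^*(x)=\frac{17x+S(x)}{18}.$$
On an interval of length $u\le h$, $S$ rises by at most $u/(nh)\le8u^\beta$. For $h<u\le1$ it rises by at most $(2nu+2)/n\le18u^\beta$. Thus $F^*\in\mathcal F_1(\beta,2)$.

Fix a smooth $\chi$ supported in $(-1,1)$ with $0\le\chi\le1=\chi(0)$. Put $\Phi(x)=\sum_j\chi((x-y_j)/h)$. The summands have disjoint supports in $[1/4,3/4]$. Integration by parts gives
$$\int F^*\Phi''=\frac1{18h},\qquad\Big|\int(B_mG)\Phi''\Big|\le C_2\sqrt m=\frac1{36h}.$$
Since $\|\Phi''\|_2^2\le Cnh^{-3}\le Ch^{-3-\beta}$, the Cauchy–Schwarz inequality gives $\|F^*-B_mG\|_2^2\ge ch^{1+\beta}$. □

#### 6.1.1. Proof of Theorem 1

Put $D(\mathbf F)=KN\|\mathbf F-\mathbf F^*\|_N^2$. The working log likelihood ratio is
$$\mathcal L=\sum_{k,i}\xi_{ik}(F_k-F_k^*)(x_{ik})-D/2,$$
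so that
$$-Z-\tfrac34D\le\mathcal L\le Z-\tfrac14D.\tag{6.3}$$
We use the standard identity
$$\mathrm{KL}(\Pi_Y\|\Pi)=\int\mathcal L\,d\Pi_Y-\log\int e^{\mathcal L}d\Pi$$
for the Kullback–Leibler divergence, in the manner of [19]. Restricting the last integral to $A_s$ gives
$$\mathrm{KL}(\Pi_Y\|\Pi)+\frac14\int D\,d\Pi_Y\le2Z+\frac34\sup_{A_s}D-\log\Pi(A_s).\tag{6.4}$$

Put $o_k(x,h)=F_k^*(x+h)-F_k^*(x-h)$. Let $\tau\geq0$ be a random variable with $\Pr(\tau>t)=\min(1,2e^{-2mt^2})$. We have $F_k(x)=EG_k(S/m)$ with $S$ binomial$(m,x)$. By Hoeffding's inequality, $\tau$ stochastically dominates $|S/m-x|$. Hence, on $A_s$,
$$|F_k(x)-F_k^*(x)|\le2/s+E\,o_k(x,s^{-2}+\tau).\tag{6.5}$$

Summation by parts gives $Z_k\le2\max_j|\sum_{i\ge j}\xi_{ik}|$, so $Z/(KN)\to0$ almost surely by B3. For fixed $s$, Lemma 2 gives
$$-(KN)^{-1}\log\Pi(A_s)\le9s\log(Ks)/N\to0.$$
Also $\tau\to0$ in probability as $m\to\infty$. By (6.4), (6.5), B1 and B2, almost surely
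$$\limsup_N\int\|\mathbf F-\mathbf F^*\|_N^2\,d\Pi_Y\le3b\{2/s+\omega(3s^{-2})\}^2 .$$
Now let $s\to\infty$. □

#### 6.1.2. Proof of Remark 1

B1 and B2 are immediate. For B3, separate the terms with $w_{ik}\le M$ from the others. By Doob's inequality, the maximal partial sum of the first kind has fourth moment $O(N^2)$. By the Borel–Cantelli lemma it is $o(N)$ almost surely. After division by $N$, the other terms contribute at most $CN^{-1}\sum_iw_{ik}1\{w_{ik}>M\}$. The upper limit of this tends to zero as $M\to\infty$, because $\sigma_k^{-2}$ is bounded on compact subsets of $(0,1)$ and the limiting measure has no atoms.

The absence of atoms also makes the distribution functions of the weighted designs converge uniformly. Each $(F_k-F_k^*)^2$ has total variation at most $4$. Integration by parts therefore bounds the squared metric of [10] by
$$\sum_k\int(F_k-F_k^*)^2\sigma_k^{-2}dH_k\le(K/k_0)\|\mathbf F-\mathbf F^*\|_N^2+o(1),$$
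uniformly in $\mathbf F$. Theorem 1 and Markov's inequality finish the proof. □

#### 6.1.3. Proof of Theorem 2

Divide $[0,1]$ into $\nu=\lfloor\rho^{-2}\rfloor$ equal intervals, whose length lies in $[\rho^2,2\rho^2]$. The oscillations of a squared difference of two cdfs over these intervals sum to at most $4$. So B4 gives, for any two tuples of cdfs,
$$d^2\le b\|\cdot\|_N^2+8\rho^2,\qquad\|\cdot\|_N^2\le b(d^2+8\rho^2).\tag{6.6}$$

*Upper bound in (a).* By Fubini's theorem and B4, $\int o_k(x,h)\,d\mu_k(x)\le b(2h+\rho^2)$. Also $o_k(x,h)\le\min\{1,L(2h)^\beta\}$. Hence
$$\int o_k^2(x,h)\,d\mu_k(x)\le C(h^{1+\beta}+\rho^2).$$
By (6.5) and Jensen's inequality,
$$\sup_{A_s}D\le CKN\big(s^{-2}+\rho^2+m^{-(1+\beta)/2}\big).\tag{6.7}$$
Take $s=\lceil3/r\rceil$, so that $s\le4/r\le N^3$. Note that $Nr^2\le r^{-1}\log(KN)$, with equality if $r<1$. Lemmas 2 and 4, with (6.4) and (6.7), give
$$E\,\mathrm{KL}(\Pi_Y\|\Pi)+\frac14E\int D\,d\Pi_Y\le CK\big\{r^{-1}\log(KN)+Nm^{-(1+\beta)/2}\big\}.\tag{6.8}$$
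For $r<1$, divide by $KN$ and use (6.6). For $r=1$ the bound holds because $d\le1$.

*Part (b).* As in Castillo [2], we turn small prior mass into small posterior mass. Let $m^{-1/2}\le t\le t_0r$ and $B=\{d(\mathbf F,\mathbf F^*)\le t\}$. Since $1/m\le r^2$, inequality (6.8) with $\beta=1$ gives
$$E\,\mathrm{KL}(\Pi_Y\|\Pi)\le CKr^{-1}\log(KN).$$
Moreover $(K/t)^3\ge KN/\log(KN)\ge(KN)^{1/2}$. Lemma 3 therefore gives
$$-\log\Pi(B)\ge cKt^{-1}\log(KN).$$
The data processing inequality for the partition $\{B,B^c\}$ yields
$$\Pi_Y(B)\log\{1/\Pi(B)\}\le\mathrm{KL}(\Pi_Y\|\Pi)+\log2.$$
Hence $E\,\Pi_Y(B)\le C_1t/r$. For $t>t_0r$ the claim is trivial once $C_1\ge1/t_0$.

*Lower bound in (a).* Take all $K$ true curves equal to the function in Lemma 5. This shows that the supremum is at least $cm^{-(1+\beta)/2}$.

Next let $\mathbf f_0$ be the tuple with every curve equal to $x$. Let $C_1$ be its constant in part (b), and put $t=r/(2C_1)$. If $t\ge m^{-1/2}$, the risk at $\mathbf f_0$ is at least $t^2/2$. Otherwise $r^2\le4C_1^2m^{-(1+\beta)/2}$, and the first bound suffices. □

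#### 6.1.4. Proof of Theorem 3

The upper bound follows from Theorem 2(a) and Jensen's inequality. Each $\hat F_k$ has the form $B_mG$, so Lemma 5 gives the lower bound $cm^{-1/2}$. It remains to prove the lower bound $cr^2-C\rho^2$ when $r\ge C_0\max(\rho,m^{-1/2})$, for a large constant $C_0$.

Keep $\mathbf f_0$ as above and put $D_0=KN\|\mathbf F-\mathbf f_0\|_N^2$. Let $\Pi^\circ$ be the nonrandom probability measure proportional to $e^{-D_0/4}d\Pi$. With $A_s$ defined from $\mathbf f_0$,
$$\mathrm{KL}(\Pi^\circ\|\Pi)\le\tfrac14\sup_{A_s}D_0-\log\Pi(A_s).$$
The proof of Theorem 2(b) thus applies to $\Pi^\circ$. It gives $c_1>0$, depending only on $b$, such that $\Pi^\circ\{d(\mathbf F,\mathbf f_0)>c_1r\}\ge1/2$ provided $C_0\ge1/c_1$.

Now put $s=\lceil1/\rho\rceil$, and classify each curve $F$ by the integers $l_j=\lfloor sF(j/\nu)\rfloor$, $0\le j\le\nu$. There are at most $\nu^s$ classes. On the $j$th interval, two curves in one class differ by at most $(1+l_j-l_{j-1})/s$. Their squared $L_2$ distance is thus at most $2/s^2+2/\nu\le6\rho^2$. By (6.6), the tuples fall into at most $\nu^{sK}\le e^{CKN\rho^2}$ classes of $\|\cdot\|_N$-diameter at most $C\rho$.

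Consequently there is a set $B\subset R\cap\{d(\mathbf F,\mathbf f_0)>c_1r\}$ of diameter at most $C\rho$ with $\Pi^\circ(B)\ge e^{-CKN\rho^2}$. Choose $\mathbf f_1\in B$, and put
$$u=\|\mathbf f_1-\mathbf f_0\|_N,\qquad \mathbf f_\theta=(1-\theta)\mathbf f_0+\theta\mathbf f_1\in\mathcal F_K,\quad 0\le\theta\le1.$$
By (6.6), $u\ge c_1r/\sqrt{2b}$ for large $C_0$.

Let $M(\theta)=\log\int e^{\mathcal L}d\Pi$ and the posterior mean $\hat{\mathbf F}_\theta$ be computed with true value $\mathbf f_\theta$, using the same errors for all $\theta$. On $B$ we have $D_0\ge KN(u^2/2-C\rho^2)$. By (6.3) and the choice of $B$,
$$M(0)\le Z(\mathbf f_0)+\log\Pi(B)-KNu^2/8+CKN\rho^2,$$
$$M(1)\ge-Z(\mathbf f_1)+\log\Pi(B)-CKN\rho^2 .$$
Lemma 4 gives
$$E\{M(1)-M(0)\}\ge KN(u^2/8-C\rho^2).$$
On the other hand, differentiation under the integral gives
$$M'(\theta)=KN\langle\hat{\mathbf F}_\theta-\mathbf f_\theta,\ \mathbf f_1-\mathbf f_0\rangle_N-\sum_{k,i}\xi_{ik}(f_{1,k}-f_{0,k})(x_{ik}),$$
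where $\langle\cdot,\cdot\rangle_N$ is the inner product of $\|\cdot\|_N$. The last sum has mean zero, because $\mathbf f_1$ is not random. Integrating over $\theta$ and using the Cauchy–Schwarz inequality, we obtain
$$\sup_\theta E\|\hat{\mathbf F}_\theta-\mathbf f_\theta\|_N\ge u/8-C\rho^2/u\ge u/16$$
for large $C_0$. Jensen's inequality and (6.6) now give $\sup_\theta E\,d^2(\hat{\mathbf F}_\theta,\mathbf f_\theta)\ge cr^2-8\rho^2$. □

#### 6.1.5. Proof of Theorem 4

By Sethuraman's representation [15], $P=\sum_jp_j\delta_{T_j}$. The $T_j$ are independent and uniform on $\Delta$, and $p_j=V_j\prod_{l<j}(1-V_l)$ for an independent sequence of independent uniform variables $V_j$.

The vector $q_j=(q_{1j},\dots,q_{Kj})$ lies in the convex set $\Delta$. Hence $(1-\delta)q_j+\delta\Delta$ is a subset of $\Delta$ with probability $\delta^K=s^{-2K}$. The density of $(p_1,\dots,p_s)$ is $\prod_{j\le s}(1-p_1-\dots-p_{j-1})^{-1}\ge1$ on its simplex. So, with probability at least $s^{-2Ks-2s}$,
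$$T_j\in(1-\delta)q_j+\delta\Delta\quad\text{and}\quad 1/s-1/s^2<p_j<1/s\qquad\text{for all }j\le s.$$
On this event the remaining atoms have total mass less than $1/s$, and (6.1) holds with $T_{kj}$ the $k$th coordinate of $T_j$. Therefore
$$\Pi'(A_s)\ge s^{-4Ks}.$$

Inequality (6.4) is valid for $\Pi'$ as well. For fixed $s$, its prior term divided by $KN$ is at most $4s\log s/N$, which tends to zero whatever $K$ is. This proves the first claim as in Section 6.1.1. For $s=\lceil3/\rho\rceil$ the prior term is at most $CKN\rho^2$. The second claim then follows from Lemma 4, (6.6), (6.7) and Jensen's inequality. □
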